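# Timed Window Parity Games without a Global Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Main, Randour and Sproston showed that three objectives are interchangeable in timed games: request-response, direct bounded window parity, and direct fixed window parity with a large enough bound. One finite-memory strategy wins all three, provided that it can read a global clock. We ask how much memory it takes to replace this clock.

Our controllers see the ordinary clocks, the moves and the round number, and we count their memory states at round $n$. Let $f$ be non-decreasing. Randomized controllers with $O(f(n))$ states suffice to win every winnable game almost surely:

- for every $f$, with request-response objectives;
- exactly when $f$ is unbounded, with bounded window objectives;
- exactly when $\sum_n 1/f(n)$ converges, with direct fixed window objectives whose bound may be enlarged.

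With a bounded number of states, window sizes must in general grow logarithmically with time.

For pure controllers and direct objectives, we also classify individual winnable games. Either a bounded number of states suffices, or $O(f(n))$ states suffice exactly when $\sum_n 1/f(n)$ converges. Deciding whether a bounded number suffices is EXPTIME-complete.

## 1 Introduction

**Timed games.** In a timed game [9], a controller and its environment compete on a timed automaton [2]. In each round, both propose a delay and an action, and the shorter delay prevails. If time diverges, the controller must meet its objective. If time converges, it must have caused only finitely many transitions. It therefore has to act soon enough, yet not too often.

**Window objectives.** The window mechanism [6, 4, 13] adds deadlines to parity objectives. A window opens at every position of a play and closes once the smallest priority in it is even. One may require that all windows close (*request-response*), that their sizes be bounded along each play (*direct bounded*), or that they stay below a given bound (*direct fixed*). Main, Randour and Sproston [14] proved that these requirements have the same winning states when the bound is large enough. Moreover, a single finite-memory strategy enforces all three.

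**The global clock.** That strategy reads a clock that is never reset. This clock is not part of the plant, and it acts as a register of infinite precision holding the sum of all past delays. The closing remark of [14] notes that infinite memory may be needed without it. For parity objectives, randomness is known to be an adequate substitute [7]. We ask whether this is still true for bounded windows, and if not, how much memory the global clock is worth.

**Contributions.** We consider controllers that see the ordinary clocks, the moves of both players and the round number, but not the global clock. The *width* of a controller is its number of memory states at round $n$. Randomized controllers must win with probability one. Objectives may be multi-dimensional, and $f$ denotes a non-decreasing function.

1. Randomness cannot replace the global clock. In a winnable game with one ordinary clock, every controller of bounded width loses the bounded window objective with probability arbitrarily close to one (Theorem 14). The best growth of windows that bounded width can guarantee in general is logarithmic in time (Theorems 8 and 14).
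2. Any unbounded width, however slowly it grows, suffices for randomized controllers with bounded window objectives (Theorem 9).
3. For direct fixed objectives, if the bound may be enlarged, width $O(f)$ suffices in all winnable games exactly when $\sum_n 1/f(n)<\infty$. This holds with or without randomness (Theorems 6 and 13). Thus $n\log^2 n$ states suffice, while $n\log n$ do not.
4. For pure controllers and direct objectives, every winnable game either admits bounded width or has exactly the threshold of item 3 (Theorem 17). Deciding whether a game admits a winning pure controller of bounded width is EXPTIME-complete (Theorem 18).

For randomized controllers, the three objectives that [14] proves interchangeable therefore have three different costs.

**Comparison.** The closest earlier work is by Chatterjee, Henzinger and Prabhu [7]. They showed that, without an extra clock, pure strategies may need infinite memory, whereas randomized finite-memory strategies suffice for parity objectives. They also showed that pure finite-memory strategies suffice for safety, and Chatterjee and Prabhu [8] bounded the memory needed there.

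We borrow two ideas from these works: inferring divergence from resets of the ordinary clocks, and drawing delays at random. The fact that bounded width suffices for request-response objectives is essentially their result, and they obtain it without the round number. To our knowledge, the failure of their trade-off for window objectives, the exact growth rates and the decision problem are new. Our lower bound for pure controllers already holds for a Büchi objective, so it also quantifies the need for infinite memory found in [7].

**Related work.** Width is the usual measure for read-once branching programs. Lemma 11 is an infinite-horizon counterpart of Wang's potential argument for deterministic approximate counting [17], which builds on [1]. Our randomized timers are in the spirit of Morris's counter [15]. A free round number and very slowly growing memory have both been studied for the Big Match [11, 12]. The form of Ramsey's theorem used in Theorem 14 is standard; see [3].

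**Outline.** Section 2 fixes the model, and Section 3 introduces a finite abstraction. Section 4 constructs controllers, and Section 5 proves lower bounds. Section 6 classifies games for pure controllers. Section 7 compares the objectives.

## 2 Preliminaries

**Timed games.** We use the model of [9, 14]. A *timed game* (TG) $\mathcal G$ has finitely many locations, actions, edges and clocks. The clocks form a set $X\cup\{\gamma\}$, where the *global clock* $\gamma$ is never reset. The actions are partitioned into $\Sigma_1$ and $\Sigma_2$, owned by players $\mathcal P_1$ and $\mathcal P_2$.

Each location has an invariant. Each edge has a guard, an action and a set of clocks to reset. Guards and invariants are conjunctions of comparisons between clocks and natural numbers. Edges with the same source and action have disjoint guards.

A *state* $(\ell,v)$ consists of a location and a clock valuation. Its *observation* is $(\ell,v|_X)$. Plays start in an initial location with all clocks at zero. We assume that this state satisfies its invariant, that $X\neq\emptyset$, and that $\gamma$ occurs in no constraint. A plant that tests the total elapsed time can do so through a clock of $X$ that is never reset.

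A *move* of $\mathcal P_i$ is a pair $(d,a)$ with $d\geq0$ and $a\in\Sigma_i\cup\{\bot\}$. It lets $d$ time units pass and then, unless $a=\bot$, follows an $a$-edge. It is *enabled* if the invariants and the guard involved hold. By convexity, if $(d,a)$ is enabled, then so is $(d',\bot)$ for $0\le d'\le d$.

Round $n\in\mathbb N$ leads from position $n$ to position $n+1$. Both players simultaneously choose enabled moves, and the one with the shorter delay is executed. In case of a tie, either may be executed. We write $d_n$ for the duration of round $n$. Player $\mathcal P_1$ is *responsible* for a round if her delay is at most that of $\mathcal P_2$ and the next state is the one her move leads to.

**Winning conditions.** A play is *time-divergent* if $\sum_n d_n=\infty$, and *time-convergent* otherwise. It is *blameless* if $\mathcal P_1$ is responsible for finitely many rounds. A play is *winning* for an objective if it is time-divergent and satisfies the objective, or if it is time-convergent and blameless. A *strategy* maps histories to enabled moves. We say that $\mathcal P_1$ *wins* an objective if all outcomes of one of her strategies are winning.

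**Window objectives.** Each location carries a vector of natural numbers, called *priorities*. On each dimension, a *window* opens at every position $i$. It *closes* at the first position $j\geq i$ such that the least priority at positions $i,\dots,j$ is even. Its *size* is the time elapsed between $i$ and $j$, or $\infty$ if it never closes. We consider five objectives:

- $\mathsf{RR}$ (request-response): every window closes;
- $\mathsf{DBTW}$ (direct bounded): the window sizes have a finite upper bound;
- $\mathsf{DFTW}(\lambda)$ (direct fixed): every window has size less than $\lambda$;
- $\mathsf{BTW}$ and $\mathsf{FTW}(\lambda)$: the previous two requirements, with finitely many windows exempted.

We call the first three *direct*. The last four are the generalized objectives of [14], with the prefix $\mathsf G$ dropped, and $\mathsf{RR}$ is equivalent to the request-response objective of [14, Section 5.1]. We write $W(t)$ for the supremum of the sizes of the windows opened by time $t$.

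**Theorem 1** ([14, Sections 5 and 6]). *In every TG, $\mathcal P_1$ wins $\mathsf{RR}$ if and only if she wins $\mathsf{DBTW}$, if and only if she wins $\mathsf{DFTW}(\lambda)$ for some $\lambda$. She wins $\mathsf{BTW}$ if and only if she wins $\mathsf{FTW}(\lambda)$ for some $\lambda$. Finite-memory strategies that read $\gamma$ suffice. Deciding whether she wins $\mathsf{DBTW}$ is EXPTIME-complete.*

**Controllers.** A *controller* has a finite set $\mathfrak M_n$ of memory states for each round $n$, and an initial state in $\mathfrak M_0$. In round $n$ it proceeds as follows.

1. It draws a fresh seed uniformly from $[0,1]$.
2. It chooses an enabled move as a function of $n$, the memory state, the observation and the seed.
3. It chooses the next memory state as a function of these data, the move of $\mathcal P_2$ and the new observation.

These functions are Borel and otherwise arbitrary. The *width* is the function $n\mapsto|\mathfrak M_n|$. A controller is *pure* if it ignores the seeds.

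An *environment* is a Borel, possibly randomized, strategy of $\mathcal P_2$ that also resolves ties. It sees the history, but not the memory or the seeds. A controller *wins* if, against every environment, the play is winning with probability one. For a pure controller, this means that all outcomes are winning.

A *growth function* is a non-decreasing function $f\colon\mathbb N\to\mathbb N\setminus\{0\}$. By monotonicity, $\sum_n1/f(n)$ converges as soon as it converges along some infinite arithmetic progression.

**Standard tools.** In a finite turn-based game with an $\omega$-regular condition, one of the players has a finite-memory winning strategy [5]. Streett games with two pairs are solvable in polynomial time [16].

We also use the *conditional Borel–Cantelli lemma* [10]. If $(\mathcal F_n)$ is a filtration and each $Y_n\in[0,1]$ is $\mathcal F_{n+1}$-measurable, then almost surely $\sum_nY_n$ and $\sum_n\mathbb E[Y_n\mid\mathcal F_n]$ converge or diverge together.

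## 3 A finite abstraction without the global clock

In this section, we associate with a TG a finite game that does not mention $\gamma$. Section 3.1 defines it, and Section 3.2 transfers winning strategies to it. We fix a TG $\mathcal G$ until the end of Section 4.

### 3.1 The abstract game

Let $c_{\max}$ be the largest constant of $\mathcal G$, or $0$ if there is none. The *region* of an observation $(\ell,v)$ records $\ell$ and, for all $x,y\in X$:

- the value $\min(\lfloor v(x)\rfloor,c_{\max}+1)$;
- whether $\mathrm{frac}(v(x))=0$;
- whether $\mathrm{frac}(v(x))\le\mathrm{frac}(v(y))$.

These refine the regions of [2] by keeping the fractional parts of large clocks. There are exponentially many. We write
$$\Delta=1-\max_{x\in X}\mathrm{frac}(v(x))\in(0,1]$$
for the time until a clock of $X$ next reaches an integer. Within a round, $\Delta$ refers to the state at its start.

We distinguish four *kinds* of delay: zero, short, long and full. A delay $d$ *fits* zero if $d=0$, fits both short and long if $0<d<\Delta$, and fits full if $d=\Delta$. An *abstract move* consists of a kind and an action or $\bot$. The current region determines whether it is enabled, which clocks it resets and which region it leads to. Informally, a short move is made as fast as possible, whereas a long move is meant to let noticeable time pass.

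The game $\Gamma$ is played on regions, from the initial one. In each round, $\mathcal P_1$ *proposes* one of her enabled abstract moves. Then $\mathcal P_2$ either *accepts* it, or *interrupts* it with one of his own enabled abstract moves, subject to the following table.

| Kind proposed | Kinds allowed for an interruption |
|---|---|
| zero | zero |
| short or long | zero, short |
| full | any |

The kind of a round is that of the executed move. A *stall* is a short round whose proposal was long or full. We use three properties of plays of $\Gamma$:

- $\mathsf{Acc}$: infinitely many proposals are accepted;
- $\mathsf{Div}$: either there are infinitely many full rounds, or there are infinitely many long rounds and every clock of $X$ is reset infinitely often;
- $\mathsf{Div}^+$: the same as $\mathsf{Div}$, with stalls counted among the long rounds.

Our two main winning conditions are
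$$\Phi=(\mathsf{Acc}\Rightarrow\mathsf{Div})\wedge(\mathsf{Div}\Rightarrow\mathsf{RR}),\qquad
\Phi^+=(\mathsf{Acc}\Rightarrow\mathsf{Div})\wedge(\mathsf{Div}^+\Rightarrow\mathsf{RR}).$$
The stronger condition $\Phi^+$ is meant for controllers that cannot tell whether a sequence of stalls makes time diverge.

For the prefix-independent objectives, we let $\mathcal P_1$ attach a *restart* to any proposal. The condition $\Phi^{\mathrm{ind}}$ is $\Phi$ with $\mathsf{RR}$ replaced by the following requirement: there are finitely many restarts, and every window opened after all of them closes. All three conditions are $\omega$-regular.

A *labeled play* is a play of $\mathcal G$ together with a play of $\Gamma$ that matches it round by round. That is, the duration of each round fits its kind, and the executed abstract move, performed with this duration, yields the next state. Every round of a labeled play lasts at most $1$.

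**Lemma 2.** *The following hold in every labeled play.*

*(a) Any sequence of consecutive rounds lasting at least $1$ contains a full round or resets every clock of $X$.*

*(b) Time diverges if there are infinitely many full rounds. It also diverges if every clock of $X$ is reset infinitely often and infinitely many rounds last at least $\Delta/2$.*

*(c) If time diverges and there are infinitely many long or full rounds, then $\mathsf{Div}$ holds.*

*Proof.* (a) It is enough to consider finite sequences, which are the only ones we use. In the absence of full rounds, a clock that is not reset keeps its integer part, so less than one time unit passes.

(b) In a full round, some clock reaches an integer after a positive delay. Two such events for the same clock are at least one time unit apart, which gives the first claim. For the second, after a delay of at least $\Delta/2$, some clock has value at least $1-\Delta+\Delta/2\geq1/2$. But if time converges and every clock is reset infinitely often, then all clock values, even just before resets, tend to $0$.

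(c) If there are finitely many full rounds, then every clock is reset infinitely often by (a). ∎

### 3.2 From strategies to abstract strategies

Let $\sigma$ be a strategy of $\mathcal P_1$ in $\mathcal G$. A *$\sigma$-run* is a labeled play, or a finite prefix of one, built as follows. Suppose that $\sigma$ chooses $(d,a)$.

- If $d>\Delta$, the proposal is $(\text{full},\bot)$. Otherwise it is $(\kappa,a)$ for a kind $\kappa$ that $d$ fits.
- An acceptance is realized by the move $(\min(d,\Delta),\bot)$ of $\mathcal P_2$, with a tie resolved for $\mathcal P_1$.
- An interruption $(\kappa',b)$ is realized by a move $(e,b)$ where $e\le d$ fits $\kappa'$, with a tie resolved for $\mathcal P_2$. If $\kappa'$ is long, we require $e=\Delta/2$.

Every answer of $\mathcal P_2$ in $\Gamma$ can be realized. Two choices are left free: the label short or long when $0<d<\Delta$, and the delay of a short interruption. Note that $\mathcal P_1$ is responsible for every accepted round that is not full.

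**Lemma 3.** *An infinite $\sigma$-run that is time-convergent and blameless satisfies neither $\mathsf{Acc}$ nor $\mathsf{Div}$. If it has infinitely many long or full rounds, it does not satisfy $\mathsf{Div}^+$ either.*

*Proof.* By Lemma 2(b), there are finitely many full rounds. Blamelessness then excludes $\mathsf{Acc}$, so all but finitely many long rounds last $\Delta/2$. If there are infinitely many long rounds, some clock is reset only finitely often by Lemma 2(b), so $\mathsf{Div}^+$ and $\mathsf{Div}$ both fail. Otherwise, $\mathsf{Div}$ fails by definition. ∎

**Lemma 4.** *If $\mathcal P_1$ wins $\mathsf{RR}$ (respectively $\mathsf{BTW}$) in $\mathcal G$, then she wins $\Phi$ (respectively $\Phi^{\mathrm{ind}}$) in $\Gamma$ with a finite-memory strategy that makes no short proposal.*

*Proof.* Let $\sigma$ win $\mathsf{RR}$ in the first case. In the second case, let it win $\mathsf{FTW}(\lambda)$ for some $\lambda$, using Theorem 1.

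While playing $\Gamma$, $\mathcal P_1$ builds a $\sigma$-run. She always prefers the label long, and she realizes a short interruption in round $n$ with a delay of at most $2^{-n}$. In the second case, she restarts whenever some window opened after all previous restarts has been open for at least $\lambda$ time units.

If the run is time-convergent, it is blameless. Both implications then hold vacuously by Lemma 3.

Suppose that it is time-divergent. Its short rounds last at most $2$ in total, so $\mathsf{Div}$ holds by Lemma 2(c). In the first case, $\mathsf{RR}$ holds because $\sigma$ wins. In the second case, distinct restarts are caused by distinct windows of size at least $\lambda$, so there are finitely many restarts. A later window that never closed would cause another one.

Hence $\mathcal P_1$ wins the subgame without short proposals, and finite memory suffices by [5]. ∎

## 4 Solving timed games without a global clock

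We now turn abstract strategies into controllers. Section 4.1 reduces this task to the design of a *timer*, which decides how long the controller is willing to wait. Sections 4.2 and 4.3 provide pure and randomized timers.

### 4.1 From abstract strategies to controllers

Let $\xi$ be a finite-memory strategy of $\mathcal P_1$ in $\Gamma$ that wins $\Phi$, $\Phi^{\mathrm{ind}}$ or $\Phi^+$. Let $N$ be the number of pairs formed by a region and a memory state of $\xi$.

In round $n$, the timer supplies a *budget* $\beta_n>0$. Put $h_n=\min(\beta_n,\Delta/2)$. The controller plays the proposal of $\xi$ with delay $0$, $\min(2^{-n},\Delta/2)$, $h_n$ or $\Delta$, according to whether it is zero, short, long or full.

Let $e_n$ be the delay chosen by $\mathcal P_2$. If $\mathcal P_1$ is responsible for the round, the controller reports an acceptance to $\xi$. Otherwise the move of $\mathcal P_2$ was executed, and it is reported as an interruption whose kind is:

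- zero, if $e_n=0$;
- full, if $e_n=\Delta$;
- long, if the proposal was full and $h_n\le e_n<\Delta$;
- short, in the remaining cases.

Every outcome thus becomes a labeled play consistent with $\xi$. The width is at most $N$ times the number of states of the timer.

An *alarm* is a long round with $\beta_n<\Delta/2$. A round is *quiet* if it is neither long nor full. When working with $\Phi^+$, we also require that it is not a stall. Let $\Lambda_i$ be the duration of the maximal sequence of consecutive quiet rounds starting at position $i$. If $\xi$ makes no short proposal, then
$$\text{a quiet round has a zero proposal or satisfies } d_n=e_n\le\beta_n.\tag{1}$$

The next lemma shows that the timer has only two duties. It must raise finitely many alarms when time converges, and it must keep the durations $\Lambda_i$ small.

**Lemma 5.** *(a) A time-convergent outcome with finitely many alarms is blameless.*

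*(b) Consider a time-divergent outcome in which every $\Lambda_i$ is finite, and a position $i_0$. Let $i_{j+1}$ be the least position such that the rounds between $i_j$ and $i_{j+1}$ last at least $1$ and are not all quiet. These rounds last at most $\Lambda_{i_j}+2$. Moreover, every window opened at $i_0$ closes by position $i_N$. In the case of $\Phi^{\mathrm{ind}}$, the last claim holds for all sufficiently large $i_0$.*

*Proof.* (a) If the outcome is not blameless, it satisfies $\mathsf{Acc}$, and hence $\mathsf{Div}$. Every long round other than an alarm lasts at least $\Delta/2$. So time diverges by Lemma 2(b).

(b) The bound on the duration holds because each round lasts at most $1$.

Consider the segment between $i_j$ and $i_{j+1}$. By Lemma 2(a), it contains a full round, or else it resets every clock and contains a non-quiet round. Any play with infinitely many such segments satisfies $\mathsf{Div}$, or $\mathsf{Div}^+$ in the case of $\Phi^+$. In the case of $\Phi^{\mathrm{ind}}$, our outcome therefore has finitely many restarts, and we take $i_0$ after them.

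Suppose that a window opened at $i_0$ is still open at $i_N$. Two of the positions $i_0,\dots,i_N$ carry the same region and the same memory state of $\xi$. Repeat the rounds between them forever. The resulting play of $\Gamma$ is consistent with $\xi$, has infinitely many segments as above, and has no new restart. The repetitions bring no new priority, so the window never closes. This contradicts the choice of $\xi$. ∎

In the rest of Section 4, $\xi$ is the strategy given by Lemma 4, so (1) applies.

### 4.2 A pure timer

The first timer adds up the delays, rounding upwards on a grid that becomes finer with $n$. The rounding errors do no harm as long as their sum is finite.

**Theorem 6.** *Let $f$ be a growth function with $\sum_n1/f(n)<\infty$. If $\mathcal P_1$ wins $\mathsf{RR}$ (respectively $\mathsf{BTW}$), then a pure controller of width $O(f)$ wins $\mathsf{DFTW}(\lambda)$ (respectively $\mathsf{FTW}(\lambda)$) for some $\lambda$.*

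*Proof.* The timer stores a multiple $y_n\in[0,1]$ of $1/f(n)$, with $y_0=0$. Its budget is $2^{-n}$ if $y_n=1$, and $1$ otherwise. After a non-quiet round it sets $y_{n+1}=0$. After a quiet round it sets
$$y_{n+1}=\min\left(1,\frac{\lceil (y_n+d_n)f(n+1)\rceil}{f(n+1)}\right).$$

An alarm in round $n$ requires $y_n=1$ and gives $y_{n+1}=0$. We always have $y_{n+1}\le y_n+d_n+1/f(n+1)$. Hence infinitely many alarms imply $\sum_n(d_n+1/f(n+1))=\infty$, so time diverges. By Lemma 5(a), time-convergent outcomes are blameless.

Once a sequence of quiet rounds has lasted at least $1$, the stored value is $1$. When this first happens, the sequence has lasted less than $2$. By (1), each later round $n$ of the sequence lasts at most $2^{-n}$. Thus $\Lambda_i\le4$ for all $i$, and Lemma 5(b) gives the claim with $\lambda=6N+1$. ∎

### 4.3 Randomized timers

Exponentially distributed budgets remove the need to store a sum. We let $\beta_n$ be exponential with a rate $r_n>0$ that is determined by the memory and never decreases along a play.

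Fix an environment. Let $\mathcal F_n$ be generated by everything that precedes round $n$, together with the move of $\mathcal P_2$ in round $n$. Given $\mathcal F_n$, the budget $\beta_n$ is still exponential with rate $r_n$.

For $t\in\mathbb N$, let $\nu_t$ be the first position at which $\gamma\geq t$, if there is one. At that position, $\lfloor\gamma\rfloor=t$. In a time-divergent play, a position $i$ at time $\theta$ therefore satisfies
$$\Lambda_i\le2+\Lambda_{\nu_t}\qquad\text{for }t=\lfloor\theta\rfloor+1.\tag{2}$$

**Lemma 7.** *(a) Almost surely, if time converges and the rates are bounded, then the play is blameless.*

*(b) For $z>0$, we have $\Pr(\Lambda_{\nu_t}>z\mid\mathcal F_{\nu_t})\le\exp(-r_{\nu_t}z)$ on the event that $\nu_t$ exists.*

*Proof.* (a) Put $g_n=0$ if the proposal is zero, and $g_n=\min(e_n,\Delta/2)$ otherwise. This variable is $\mathcal F_n$-measurable. We have $d_n\geq\min(\beta_n,g_n)$, and an alarm implies $\beta_n\le g_n$. Hence
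$$\Pr(\text{alarm in round }n\mid\mathcal F_n)\le1-\exp(-r_ng_n)=r_n\,\mathbb E[\min(\beta_n,g_n)\mid\mathcal F_n]\le r_n\,\mathbb E[d_n\mid\mathcal F_n].$$
Apply the conditional Borel–Cantelli lemma to the durations and then to the alarms. Almost surely, convergence and bounded rates imply finitely many alarms. We conclude by Lemma 5(a).

(b) Let $Z_n=\exp(r_nd_n)$ if round $n$ is quiet, and $Z_n=0$ otherwise. If the proposal is zero, then $Z_n=1$. Otherwise, (1) gives
$$\mathbb E[Z_n\mid\mathcal F_n]\le\exp(r_ne_n)\Pr(\beta_n\geq e_n\mid\mathcal F_n)=1.$$
The partial products of $Z_{\nu_t},Z_{\nu_t+1},\dots$ thus form a non-negative supermartingale starting at $1$. If $\Lambda_{\nu_t}>z$, one of them exceeds $\exp(r_{\nu_t}z)$. The maximal inequality for non-negative supermartingales gives the bound. ∎

With a constant rate, the timer needs no memory.

**Theorem 8.** *Suppose that $\mathcal P_1$ wins $\mathsf{RR}$, and let $\varepsilon>0$. Some controller of bounded width wins $\mathsf{RR}$ and ensures that, almost surely, $\limsup_{t\to\infty}W(t)/\ln t\le\varepsilon$ whenever time diverges.*

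*Proof.* Use the constant rate $r=2N/\varepsilon$. Lemma 7(a) handles time-convergent plays.

By Lemma 7(b), each $\Lambda_{\nu_t}$ is almost surely finite, and for $t\geq2$ it exceeds $(2/r)\ln t$ with probability at most $t^{-2}$. By the Borel–Cantelli lemma and (2), almost every time-divergent play satisfies $\Lambda_i\le(2/r)\ln(\theta+2)+O(1)$, where $\theta$ is the time of position $i$. Applying this to the $N$ segments of Lemma 5(b) shows that all windows close, and that $W(t)\le(2N/r)\ln t+O(1)$. ∎

To obtain bounded windows, we let the rate increase in phases. The rate of a phase can be as large as we like, so phases can be very long and few of them are needed.

**Theorem 9.** *Let $f$ be an unbounded growth function, and let $0<\eta<1$. If $\mathcal P_1$ wins $\mathsf{BTW}$, then a controller of width $O(f)$ wins $\mathsf{FTW}(\lambda)$ for some $\lambda$. If she wins $\mathsf{RR}$, the controller can be chosen so that it also wins $\mathsf{DBTW}$, and so that the play is winning for $\mathsf{DFTW}(\lambda)$ with probability at least $1-\eta$ against every environment.*

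*Proof.* For $j\geq1$, let $n_j$ be the least $n\geq1$ with $f(n)>j$. Put $R_j=\ln(2^j(n_j+3)/\eta)$.

The timer stores a *phase* $j$, initially $1$, and uses the rate $R_j$. After a round $n\geq n_j$ in phase $j$, it moves to phase $j+1$ with probability $d_n$, using an independent part of the seed. The phase in round $n$ is at most $f(n)$, so the width is $O(f)$.

If time converges, there are almost surely finitely many phase changes, by the conditional Borel–Cantelli lemma. Lemma 7(a) then applies.

Let $T_j$ be the total duration of the rounds in phase $j$. Rounds $n<n_j$ contribute at most $n_j$. The expected contribution of the other rounds equals the probability of leaving phase $j$. Hence $\mathbb E[T_j]\le n_j+1$. At most $T_j+2$ of the positions $\nu_t$ lie in phase $j$, so Lemma 7(b) gives
$$\sum_t\Pr(\nu_t\text{ exists and }\Lambda_{\nu_t}>1)\le\sum_{j\geq1}(n_j+3)\exp(-R_j)=\eta.$$

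By (2), in almost every time-divergent play, all $\Lambda_i$ are finite and all but finitely many are at most $3$. Outside an event of probability at most $\eta$, all of them are at most $3$. Lemma 5(b) gives every claim with $\lambda=5N+1$. ∎

**Remark 10.** The controller of Theorem 8 does not use the round number. That of Theorem 9 uses it only in the test $n\geq n_j$. One can drop this test, change phase with probability $d_n/(2^jn_j)$, and replace $n_j$ by $2^jn_j$ in $R_j$. The same estimates apply. Phase $j$ now ends within the first $n_j$ rounds with probability at most $2^{-j}$. Almost surely, the phase is therefore at most $f(n)$ for all large $n$.

## 5 Lower bounds

In this section, we show that the widths of Theorems 6 and 9 and the logarithmic growth of Theorem 8 are optimal. Section 5.1 proves a counting lemma, which we use again in Section 6. Section 5.2 presents a game, for which Sections 5.3 and 5.4 treat direct fixed and bounded objectives respectively.

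### 5.1 A potential argument

Suppose that a non-negative quantity decreases by at least the elapsed time, and can take only a few values at each stage. It must then be rounded downwards, and an adversary can accumulate the rounding losses while spending almost no time.

Write $\|w\|$ for the sum of a finite sequence $w$. For $\varepsilon>0$, let $\mathcal D_k(\varepsilon)$ be the finite set of sequences $w=(\delta_1,\dots,\delta_k)$ with $\delta_i\in2^{-i}\mathbb N$ and $\|w\|\le\varepsilon$.

**Lemma 11.** *Let $H\colon\bigcup_{k\geq0}\mathcal D_k(\varepsilon)\to\mathbb R_{\geq0}$ satisfy $H(w\delta)\le H(w)-\delta$ on its domain. If $H$ takes at most $F(k)$ values on $\mathcal D_k(\varepsilon)$, then $\sum_k1/F(k)<\infty$.*

*Proof.* For $s\in[0,\varepsilon)$, let
$$Y_k(s)=\min\{H(w)\mid w\in\mathcal D_k(\varepsilon),\ \|w\|\le s\}.$$
This is a non-increasing, right-continuous step function. We can thus partition $[0,\varepsilon)$ into at most $F(k)$ intervals $[\alpha,\alpha')$ on which it is constant.

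Let $s\in[\alpha,\alpha')$. Take a sequence attaining $Y_k(\alpha)$, and append the largest multiple of $2^{-k-1}$ that is at most $s-\alpha$. This shows that
$$Y_{k+1}(s)\le Y_k(s)-(s-\alpha)+2^{-k-1}.$$
By the Cauchy–Schwarz inequality, the squared lengths of the intervals sum to at least $\varepsilon^2/F(k)$. Integration therefore gives
$$\int_0^\varepsilon Y_{k+1}\le\int_0^\varepsilon Y_k-\frac{\varepsilon^2}{2F(k)}+\varepsilon\,2^{-k-1}.$$
All these integrals are finite and non-negative. Summing over $k$ proves the claim. ∎

### 5.2 A game with one ordinary clock

The TG $\mathcal B$ has $X=\{x\}$, $\Sigma_1=\{a\}$ and $\Sigma_2=\{b\}$. Its initial location $\ell_1$ has priority $1$ and invariant $\mathsf{true}$. Its other location $\ell_0$ has priority $0$ and invariant $x\le0$. There are four edges, all of which reset $x$:
$$\ell_1\xrightarrow{\,x>0,\ a\,}\ell_0,\qquad\ell_0\xrightarrow{\,a\,}\ell_1,\qquad\ell_1\xrightarrow{\,b\,}\ell_1,\qquad\ell_0\xrightarrow{\,b\,}\ell_1.$$
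In $\mathcal B$, the objective $\mathsf{RR}$ is the Büchi objective of visiting $\ell_0$ infinitely often. Each of the other four objectives implies it.

**Lemma 12.** *Player $\mathcal P_1$ wins $\mathsf{DFTW}(2)$ in $\mathcal B$.*

*Proof.* In $\ell_0$, she plays $(0,a)$. In $\ell_1$, let $k=\lfloor\gamma\rfloor$ and $u=k+1-\gamma$. She plays $(u,\bot)$ if $\ell_0$ has been visited at a time in $[k,k+1)$, and $(u/2,a)$ otherwise.

Time cannot reach $k+1$ without such a visit. In a time-divergent outcome, all windows therefore have size less than $2$. She is responsible for at most three rounds starting in $[k,k+1)$, so time-convergent outcomes are blameless. ∎

The environments below resolve all ties for $\mathcal P_2$ and play in *steps*. A step with delay $\delta$ consists of two rounds, with moves $(\delta,b)$ and $(0,b)$. It lasts at most $\delta$ and ends with the observation $(\ell_1,x=0)$.

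A step is *silent* if $\mathcal P_1$ is responsible for neither of its rounds. A silent step lasts exactly $\delta$ and stays in $\ell_1$.

All steps start from the same observation. Hence the joint law of the next memory state and of silence depends only on the index of the step, its delay and the current memory state.

### 5.3 Direct fixed objectives

To avoid blame, a controller must at some point be able to stay silent through any sufficiently short continuation. To meet its deadline, it must not be able to stay silent for long. We apply Lemma 11 to the time for which it can still stay silent.

**Theorem 13.** *Let $f$ be a growth function. If a controller of width $O(f)$ wins $\mathsf{DFTW}(\lambda)$ in $\mathcal B$ for some $\lambda$, then $\sum_n1/f(n)<\infty$.*

*Proof.* We first claim that there are a finite sequence $u$ of delays and an $\varepsilon>0$ with the following property. Whenever the environment plays $uw$ with $\|w\|\le\varepsilon$, all steps of $w$ are silent with positive probability.

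Otherwise, we could concatenate sequences $w_1,w_2,\dots$ with $\|w_k\|\le2^{-k}$, each of which almost surely contains a non-silent step. The play would almost surely be time-convergent and not blameless. This proves the claim.

For $w\in\mathcal D_k(\varepsilon)$, let $U(w)$ be the set of memory states reached with positive probability after $uw$, with all steps of $w$ silent. It is non-empty. For a memory state $\mathfrak m$ after $|u|+k$ steps, let $\varphi_k(\mathfrak m)$ be the supremum of $\|w'\|$ over the finite sequences $w'$ that are entirely silent from $\mathfrak m$ with positive probability.

If $\mathfrak m\in U(w)$, then $\varphi_k(\mathfrak m)\le\lambda$. Otherwise the environment could produce a window larger than $\lambda$ with positive probability, and then play steps of delay $1$ forever. Such a play is time-divergent or not blameless, so it is losing.

Put $H(w)=\max_{\mathfrak m\in U(w)}\varphi_k(\mathfrak m)$. Every $\mathfrak m'\in U(w\delta)$ is reached with positive probability from some $\mathfrak m\in U(w)$ by a silent step of delay $\delta$. Then $\varphi_k(\mathfrak m)\geq\delta+\varphi_{k+1}(\mathfrak m')$, so $H(w\delta)\le H(w)-\delta$.

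Finally, $H$ takes at most $|\mathfrak M_{2(|u|+k)}|$ values on $\mathcal D_k(\varepsilon)$. We conclude by Lemma 11. ∎

### 5.4 Bounded objectives

We now consider controllers of bounded width. Ramsey's theorem lets the environment neutralize the round number, by padding the play with steps of delay $0$. The controller then behaves like a finite Markov chain. Either this chain settles where it has a silent cycle, and long windows recur, or it does not, and it can be blamed for convergence.

**Theorem 14.** *For every controller of bounded width in $\mathcal B$ and every $\eta>0$, some environment ensures that, with probability at least $1-\eta$, one of the following holds:*

- *the play is time-convergent and not blameless;*
- *the play is time-divergent, violates $\mathsf{BTW}$, and satisfies $\liminf_{t\to\infty}W(t)/\ln t>0$.*

*Proof.* We may assume that $\mathfrak M_n=\{1,\dots,m\}$ for all $n$.

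*Removing the round number.* For $i<i'$ and a *letter* $j\geq1$, consider playing the delay $2^{-j}$ in step $i$ and the delay $0$ in steps $i+1,\dots,i'-1$. Let $P^j_{i,i'}(q,q')$ be the probability that these steps take the memory from $q$ to $q'$. Let $S^j_{i,i'}(q,q')$ be the probability that they do so and are all silent.

By Ramsey's theorem, there are infinite sets $I_1\supseteq I_2\supseteq\cdots$ of natural numbers with the following property. For $j\le k$, each entry of $P^j_{i,i'}$ and $S^j_{i,i'}$ varies by at most $2^{-k}$ as $i<i'$ range over $I_k$.

Choose $i_1<i_2<\cdots$ with $i_k\in I_k$, and call steps $i_k,\dots,i_{k+1}-1$ *block $k$*. A block is silent if all its steps are. For each letter $j$, the matrices of the blocks converge to limits $P^j$ and $S^j$. If $j\le k$, the error in block $k$ is at most $2^{-k}$ per entry.

These limits define an *ideal chain*, which reads a letter and produces a next state and a silence bit. In block $k$, on a letter $j\le k$, its transition law is within total variation distance $2m2^{-k}$ of the real one.

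*The ideal chain.* Draw an edge $q\to q'$ if $P^j(q,q')>0$ for some $j$, and call it silent if $S^j(q,q')>0$ for some $j$. Choose $J$ such that the letters $1,\dots,J$ witness all edges and all silent edges.

A *random letter* is uniform in $\{1,\dots,J\}$. There is $c\in(0,1)$ such that, on a random letter, each edge is taken from its source with probability at least $c$, and each silent edge is taken silently with probability at least $c$.

Call a bottom strongly connected component *calm* if it contains a cycle of silent edges.

- In a bottom component that is not calm, no $m$ consecutive blocks are silent, whatever the letters.
- In a calm component, from any state and for any $h$, random letters produce $h$ consecutive silent blocks among the next $m+h$ with probability at least $c^{m+h}$.

*The environment.* It plays delays $0$ until a block $k_0\geq J$, and then random letters for $2T$ blocks. If the last $T$ of these include $m$ consecutive silent blocks, it continues with random letters forever. Otherwise, it plays letter $k$ in every later block $k$.

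For large $k_0$, the real and ideal processes can be coupled so that they agree forever with probability at least $1-\eta/2$. For large $T$, with probability at least $1-\eta/2$, the ideal chain is in a bottom component after $T$ blocks and the test correctly tells whether it is calm. It remains to analyze the ideal chain in these two cases.

If the component is not calm, time converges and infinitely many blocks are not silent. This is the first alternative.

If it is calm, let $h=\lfloor\ln k/(2\ln(1/c))\rfloor$, so that $c^h\geq k^{-1/2}$. For large $k$, the probability that blocks $k,\dots,2k-1$ do not include $h$ consecutive silent blocks is at most
$$\exp\left(-c^mk^{-1/2}\left\lfloor\frac{k}{m+h}\right\rfloor\right).$$
This is summable in $k$. Almost surely, such silent blocks therefore exist for all large $k$. They last at least $2^{-J}h$ in total. They start by time $k$, since each block lasts at most $1/2$. So time diverges, arbitrarily large windows open arbitrarily late, and $W(k)\geq2^{-J}h$. This is the second alternative. ∎

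## 6 Pure controllers: dichotomy and completeness

The lower bounds above concern one game. For pure controllers and direct objectives, we now show that the condition $\Phi^+$ determines the width required in any given game. We fix a TG $\mathcal G$ and its abstraction $\Gamma$.

**Lemma 15.** *If $\mathcal P_1$ wins $\Phi^+$ in $\Gamma$, then a pure controller of bounded width wins $\mathsf{DFTW}(\lambda)$ in $\mathcal G$ for some $\lambda$.*

*Proof.* Apply Section 4.1 to a finite-memory strategy winning $\Phi^+$, with the constant budget $1$. There are no alarms. Stalls are not quiet, so a quiet round $n$ either is a zero round or has a short proposal. In both cases it lasts at most $2^{-n}$. Hence $\Lambda_i\le2$ for all $i$, and Lemma 5 gives the claim with $\lambda=4N+1$. ∎

The converse is harder, because a controller can store information in clock values. We first lead the play to a point where the controller must wait in order to avoid blame. From there, the environment can cause stalls and reset all clocks, so it can let time pass and then erase the trace of it. Only the memory of the controller can record this time, and Lemma 11 applies.

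**Lemma 16.** *Let $f$ be a growth function. If $\mathcal P_1$ does not win $\Phi^+$ in $\Gamma$, and a pure controller of width $O(f)$ wins $\mathsf{RR}$ in $\mathcal G$, then $\sum_n1/f(n)<\infty$.*

*Proof.* Let $\sigma$ be the strategy induced by the controller. By [5], $\mathcal P_2$ has a finite-memory strategy $\tau$ in $\Gamma$ all of whose outcomes violate $\Phi^+$. Let $N$ be the number of pairs formed by a region and a memory state of $\tau$.

In this proof, a *run* is a $\sigma$-run consistent with $\tau$. The *configuration* of a finite run consists of its length, its last observation, and the memory states of the controller and of $\tau$. It determines the possible extensions.

For a finite run $\rho$, let $\psi(\rho)\in[0,\infty]$ be the infimum of the time added by the extensions of $\rho$ that add an accepted round. If $\rho'$ extends $\rho$ and adds time $d$, then
$$\psi(\rho')\geq\psi(\rho)-d.\tag{3}$$

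*Step 1: there is a finite run $\rho_0$ with $\psi(\rho_0)>0$ such that no extension of $\rho_0$ adds a long or full round.*

Otherwise, we can build an infinite run from successive extensions. The $k$-th extension adds a long or full round, or else adds an accepted round and at most $2^{-k}$ time. There are three cases.

- The run has finitely many long or full rounds. It is then time-convergent, hence blameless, and it satisfies $\mathsf{Acc}$. This contradicts Lemma 3.
- It has infinitely many and is time-divergent. It then satisfies $\mathsf{RR}$, and also $\mathsf{Div}$ by Lemma 2(c).
- It has infinitely many and is time-convergent. It is then blameless, so it satisfies neither $\mathsf{Acc}$ nor $\mathsf{Div}^+$ by Lemma 3.

In the last two cases $\Phi^+$ holds, which contradicts the choice of $\tau$. From now on, we consider only rounds that extend $\rho_0$.

*Step 2: any $N$ consecutive rounds without an acceptance contain a stall and reset every clock of $X$.*

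Two of their $N+1$ positions carry the same region and the same memory state of $\tau$. Repeating the rounds between them gives an outcome of $\tau$ that violates $\mathsf{Acc}$. Since it violates $\Phi^+$, it satisfies $\mathsf{Div}^+$. The repeated rounds are neither long nor full, so they contain a stall and reset every clock.

*Step 3: a labeling under which stalls can take time.*

When $\sigma$ chooses a delay $d$ with $0<d<\Delta$, we label it short, unless $\tau$ would accept this proposal, in which case we label it long. Under this rule, no short proposal is accepted. Moreover, if the round following a run $\rho$ is a stall, then
$$d\geq\min(\psi(\rho),\Delta).\tag{4}$$
Indeed, a full proposal has $d\geq\Delta$. For a long proposal, the label short would have produced an accepted round of duration $d$, so $d\geq\psi(\rho)$.

*Step 4: letting one time unit pass.*

Assume that $\sum_n1/f(n)=\infty$, and fix $\theta$ with $0<\theta<\min(1,\psi(\rho_0))$. We show that every finite run $\rho$ extending $\rho_0$ with $\psi(\rho)>\theta$ has a finite extension $\rho'$ that adds at least one time unit, adds no accepted round, and satisfies $\psi(\rho')>\theta$.

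Choose $\varepsilon>0$ with $2\varepsilon<\min(\theta,\psi(\rho)-\theta)$. We construct a prefix-closed set $\mathcal T$ of sequences $w=(\delta_1,\dots,\delta_k)$ with $\delta_i\in2^{-i}\mathbb N\cap[0,\varepsilon]$, together with runs $\rho_w$. The empty sequence is in $\mathcal T$, and its run is $\rho$.

Given $w\in\mathcal T$ and a possible next value $\delta$, we obtain $\rho_{w\delta}$ by adding $3N$ rounds to $\rho_w$, labeled as in Step 3. A short interruption in round $n$ gets a delay $\zeta_n$. The only exception is the first stall among the middle $N$ rounds, which gets the delay $\max(\delta,\zeta_n)$. We put $w\delta$ in $\mathcal T$ if $\psi(\rho_{w\delta})>\theta$.

The number $\zeta_n$ is common to all these runs, and is chosen by induction on $n$. Only finitely many runs of length $n$ are under construction. We take $0<\zeta_n\le\varepsilon2^{-n-1}$ smaller than all their values of $\Delta$, and smaller than all positive delays that $\sigma$ chooses after them. Note that $\sum_n\zeta_n\le\varepsilon$.

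We check by induction on the rounds that this construction is legal. The time added since $\rho_w$ is at most $2\varepsilon<\theta$, so $\psi$ stays positive by (3). Hence no zero proposal is accepted. By Steps 1 and 3, no other proposal is accepted either. Step 2 therefore applies to each group of $N$ rounds, and in particular the exceptional stall exists.

At the start of that stall, at most $\varepsilon$ time has been added since $\rho_w$, and every clock of $X$ has been reset since then. Thus $\psi>\theta-\varepsilon>\varepsilon$ and $\Delta\geq1-\varepsilon>\varepsilon$. By (4), the delay $\max(\delta,\zeta_n)$ is allowed.

The run $\rho_w$ adds to $\rho$ a time between $\|w\|$ and $\|w\|+\varepsilon$. If some $w\in\mathcal T$ has $\|w\|\geq1$, we take $\rho'=\rho_w$. Suppose that there is none, and define
$$H(w)=\sup\{\|w'\|\mid ww'\in\mathcal T\}\in[0,1]\qquad(w\in\mathcal T).$$
By (3) and the choice of $\varepsilon$, the set $\mathcal T$ contains every $\mathcal D_k(\varepsilon)$. Clearly $H(w\delta)\le H(w)-\delta$. Since the $\zeta_n$ are common to all runs, $H(w)$ depends only on the configuration of $\rho_w$.

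We count these configurations for $|w|=k\geq1$. The last $N$ rounds of $\rho_w$ reset every clock of $X$, and each round $n$ among them lasts $0$ or $\zeta_n$. Each clock value is thus a subset sum of $N$ numbers that do not depend on $w$. Writing $|\rho|$ for the length of $\rho$, there are at most
$$N\cdot2^{N|X|}\cdot|\mathfrak M_{|\rho|+3Nk}|$$
configurations. Lemma 11 gives $\sum_k1/f(|\rho|+3Nk)<\infty$, contrary to our assumption. This proves Step 4.

*Conclusion.* Iterating Step 4 from $\rho_0$ yields a time-divergent run that violates $\mathsf{Acc}$. It satisfies $\mathsf{RR}$ because $\sigma$ wins. It therefore satisfies $\Phi^+$, which contradicts the choice of $\tau$. ∎

Together with Theorem 6, the two lemmas give the dichotomy.

**Theorem 17.** *Suppose that $\mathcal P_1$ wins $\mathsf{DBTW}$ in $\mathcal G$. Exactly one of the following holds.*

1. *A pure controller of bounded width wins $\mathsf{DFTW}(\lambda)$ for some $\lambda$, and hence also $\mathsf{DBTW}$ and $\mathsf{RR}$.*
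2. *For each of the goals $\mathsf{RR}$, $\mathsf{DBTW}$ and "$\mathsf{DFTW}(\lambda)$ for some $\lambda$", and for each growth function $f$, there is a winning pure controller of width $O(f)$ if and only if $\sum_n1/f(n)<\infty$.*

*The first case holds if and only if $\mathcal P_1$ wins $\Phi^+$ in $\Gamma$.*

*Proof.* If she wins $\Phi^+$, Lemma 15 gives the first case. Otherwise, Lemma 16 and Theorem 6 give the second, because $\mathsf{DFTW}(\lambda)\subseteq\mathsf{DBTW}\subseteq\mathsf{RR}$. Taking $f$ constant shows that the cases exclude each other. ∎

**Theorem 18.** *Deciding whether a pure controller of bounded width wins $\mathsf{DBTW}$ in a given TG is EXPTIME-complete.*

*Proof.* By Lemmas 15 and 16, it suffices to solve $\Gamma$ for $\Phi^+$. The game $\Gamma$ has exponential size. Each of $\mathsf{Acc}$, $\mathsf{Div}$ and $\mathsf{Div}^+$ is recognized by a deterministic Büchi automaton with $O(|X|)$ states. The objective $\mathsf{RR}$ is recognized by one of exponential size [14, Section 5.1]. On the product of $\Gamma$ with these automata, $\Phi^+$ is a Streett condition with two pairs. This gives membership in EXPTIME.

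For hardness, we reduce from the problem of Theorem 1. Add to $X$ a fresh clock that is never reset, and let it replace $\gamma$ in any constraint. Then $\mathsf{Div}$ and $\mathsf{Div}^+$ coincide, and so do $\Phi$ and $\Phi^+$. By Lemmas 4 and 15, a pure controller of bounded width wins $\mathsf{DBTW}$ in the new game if and only if $\mathcal P_1$ wins $\mathsf{DBTW}$ in the original one. ∎

## 7 Comparing window objectives with and without a global clock

We end by collecting the worst-case results. A growth function $f$ *suffices* for an objective if every TG in which $\mathcal P_1$ wins this objective has a winning controller of width $O(f)$. For the fixed objectives, the controller may achieve a larger bound $\lambda$ than $\mathcal P_1$ does.

| Objective | Global clock visible [14] | Hidden, randomized | Hidden, pure |
|---|---|---|---|
| $\mathsf{RR}$ | every $f$ | every $f$ (cf. [7]) | $\sum 1/f(n)<\infty$ |
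| $\mathsf{DBTW}$ | every $f$ | $f$ unbounded | $\sum 1/f(n)<\infty$ |
| $\mathsf{BTW}$, $\mathsf{FTW}$ | every $f$ | $f$ unbounded | $\sum 1/f(n)<\infty$ |
| $\mathsf{DFTW}$ | every $f$ | $\sum 1/f(n)<\infty$ | $\sum 1/f(n)<\infty$ |

*Table 1. The growth functions that suffice for each objective.*

**Theorem 19.** *Each condition in the last two columns of Table 1 is necessary and sufficient. The game $\mathcal B$ witnesses all the lower bounds.*

*Proof.* Sufficiency follows from Theorems 6, 8 and 9.

By Lemma 12, $\mathcal P_1$ wins all five objectives in $\mathcal B$. For randomized controllers, necessity follows from Theorems 13 and 14. Theorem 14 also places $\mathcal B$ in the second case of Theorem 17. Every objective implies $\mathsf{RR}$ in $\mathcal B$, so necessity follows for pure controllers. ∎

Hiding the global clock thus affects the equivalences of Theorem 1 in two different ways. For pure controllers, the three direct objectives remain interchangeable in every game and at every width $O(f)$. For randomized controllers they separate, and the bounded objective lies strictly between the other two.

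We leave two questions open. The first is whether $\Phi^+$ also classifies individual games for randomized controllers. The second is whether the same widths suffice to approach the best window size achievable with the global clock.

## References

1. M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, S. Zhou. The white-box adversarial data stream model. PODS 2022. arXiv:2204.09136.
2. R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2), 1994.
3. M. Bojańczyk, E. Kopczyński, S. Toruńczyk. Ramsey's theorem for colors from a metric space. *Semigroup Forum* 85, 2012.
4. V. Bruyère, Q. Hautem, M. Randour. Window parity games: an alternative approach toward parity games with time bounds. GandALF 2016.
5. J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Transactions of the AMS* 138, 1969.
6. K. Chatterjee, L. Doyen, M. Randour, J.-F. Raskin. Looking at mean-payoff and total-payoff through windows. *Information and Computation* 242, 2015.
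7. K. Chatterjee, T. A. Henzinger, V. S. Prabhu. Trading infinite memory for uniform randomness in timed games. HSCC 2008, LNCS 4981, 87–100.
8. K. Chatterjee, V. S. Prabhu. Synthesis of memory-efficient real-time controllers for safety objectives. HSCC 2011. arXiv:1101.5842.
9. L. de Alfaro, M. Faella, T. A. Henzinger, R. Majumdar, M. Stoelinga. The element of surprise in timed games. CONCUR 2003.
10. D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability* 1(6), 1973.
11. K. A. Hansen, R. Ibsen-Jensen, M. Koucký. The Big Match in small space. SAGT 2016.
12. K. A. Hansen, R. Ibsen-Jensen, A. Neyman. The Big Match with a clock and a bit of memory. EC 2018.
13. J. C. A. Main, M. Randour, J. Sproston. Time flies when looking out of the window: timed games with window parity objectives. CONCUR 2021. arXiv:2105.06686.
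14. J. C. A. Main, M. Randour, J. Sproston. Timed games with bounded window parity objectives. FORMATS 2022. Section numbers refer to the full version on arXiv, May 2022.
15. R. Morris. Counting large numbers of events in small registers. *Communications of the ACM* 21(10), 1978.
16. N. Piterman, A. Pnueli. Faster solutions of Rabin and Streett games. LICS 2006.
17. Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.
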